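# The Communication Cost of a Single Prediction in Distributed Sparse Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $m$ machines must exchange to answer a single question about a sparse linear discriminant analysis (LDA) model, allowing arbitrary interaction. Each machine holds $n$ observations per class in dimension $d$, and the discriminant direction has $s$ nonzero entries. We prove that classifying one new observation, known to every machine in advance, is as expensive as learning the whole classifier. For a total budget of $ms\log d\lesssim B\le md/\log d$ bits, both tasks have minimax excess risk of exact order
$$\frac{s}{n\log d}\,\log^2\Big(1+\sqrt{\frac{d\log d}{B}}\Big).$$
In particular, one label at the centralized rate costs $\Theta(md/\log d)$ bits. The Bayes error and a single coefficient are cheaper to estimate. We determine their rates up to logarithmic factors and show that their cost jumps once $m$ passes $\sqrt{mn}/(s\log d)$. The lower bounds rest on a new inequality for what an interactive protocol can learn about a sum of many hidden bits.

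## 1 Introduction

A high dimensional model is often fitted in order to answer a low dimensional question, such as the diagnosis of one patient. In LDA, the two classes follow $N(\boldsymbol\mu_1,\boldsymbol\Sigma^*)$ and $N(\boldsymbol\mu_2,\boldsymbol\Sigma^*)$ in $\mathbb R^d$. A new observation $\boldsymbol Z$, equally likely to come from either class, is best classified by Fisher's rule
$$\psi(\boldsymbol Z)=\operatorname{sign}\big((\boldsymbol Z-\boldsymbol\mu)^\top\boldsymbol\beta^*\big),\qquad \boldsymbol\beta^*=\boldsymbol\Theta^*\boldsymbol\mu_d .$$
Here $\boldsymbol\mu=(\boldsymbol\mu_1+\boldsymbol\mu_2)/2$, $\boldsymbol\mu_d=\boldsymbol\mu_1-\boldsymbol\mu_2$ and $\boldsymbol\Theta^*=\boldsymbol\Sigma^{*-1}$. The error of this rule is $\Phi(-\Delta/2)$, where $\Delta^2=\boldsymbol\mu_d^\top\boldsymbol\Theta^*\boldsymbol\mu_d$. If $\boldsymbol\beta^*$ is $s$-sparse and $N$ observations per class are held in one place, the optimal excess risk has order $s\log d/N$ (Cai and Zhang, 2019).

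Tian and Gu (2016) considered data spread over $m$ machines. In their method every machine sends one debiased vector in $\mathbb R^d$, and the master averages and thresholds these vectors. Communication nearly linear in $md$ is known to be necessary for estimating a sparse vector at the centralized rate (Braverman et al., 2016). A label, however, is one bit, and the Bayes error is one number. Given $\boldsymbol Z$, the machines could vote or average their scores without ever forming an estimate of $\boldsymbol\beta^*$. In dense problems with known covariance, averaging scores does attain the centralized rate with one number per machine. Is there a similar shortcut in the sparse model?

We show that for classification there is none. At every budget in the range above, knowing $\boldsymbol Z$ in advance improves the minimax excess risk by at most a constant factor. This covers voting, ensembles and every other scheme, with any number of rounds.

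For the Bayes error and for one prespecified coefficient, there is a shortcut. Up to logarithmic factors, the minimax error with $B$ bits is
$$\frac1{\sqrt N}+\frac1n\min\Big\{s,\ \sqrt{\frac{sd}{B}},\ \frac{\sqrt s\,d}{B}\Big\},\qquad N=mn .$$
The first branch is the bias of debiased averaging. The other two are attained by estimating that bias from a random sample of coordinates. It follows that the restriction $m\lesssim\sqrt N/(s\log d)$, familiar from divide-and-conquer inference, cannot be lifted by any protocol that uses substantially fewer than $d/s$ bits.

Existing lower bounds for sparse estimation show that a short transcript leaves each coordinate uncertain. Our targets are sums over coordinates, and a sum can be well determined while all its terms are uncertain. Our main technical result, Theorem 4.8, rules this out.

**Notation** We write $L=\log d$, $S=\operatorname{supp}(\boldsymbol\beta^*)$, and $\boldsymbol\theta_k^*=\boldsymbol\Theta^*\mathbf e_k$. The operator $\mathrm{HT}(\cdot,t)$ sets to zero all entries of magnitude at most $t$. The sub-exponential norm is called the $\psi_1$ norm. Positive constants $C,c,c_1,\dots$ depend only on the constant $K$ of Section 4, and $C,c$ may change between occurrences. "With high probability" means with probability at least $1-Cd^{-K-1}$.

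## 2 Related Work

Sparse LDA by linear programming is due to Cai and Liu (2011). Averaging of debiased estimators was developed for regression by Lee et al. (2015) and Battey et al. (2015), and for LDA by Tian and Gu (2016). Battey et al. obtained inference for one coefficient when $m=o(\sqrt N/(s\log d))$. Multi-round methods relax the restriction on $m$ by exchanging several vectors per machine (Wang et al., 2017; Jordan et al., 2019; Chen and Sun, 2022). The model in which a test point is announced to all machines goes back to Predd et al. (2006), who studied consistency.

Bit lower bounds for a whole vector were proved by Zhang et al. (2013), Garg et al. (2014) and Braverman et al. (2016). The last of these is the closest statistical result, and we use its argument for the diagonal terms in our proof. Acharya et al. (2022) found the interactive rate for a sparse mean by successive elimination. Amiraz et al. (2022) used extreme local statistics to obtain sublinear communication. Algorithm 1 uses both ideas. Algorithm 2 uses precision sampling (Andoni et al., 2011), and the hard instance for one coefficient is modeled on Cai and Guo (2017).

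In communication complexity, lower bounds for sums include Gap-Hamming (Chakrabarti and Regev, 2012) and the multi-party bounds of Woodruff and Zhang (2012). Closest to Theorem 4.8 is the two-party gap-majority lemma of Sawettamalya and Yu (2026), who also work with the posterior variance of a sum. Their bound loses an additive constant per coordinate. We need many parties, noisy observations, a very sparse prior and budgets far below one bit per coordinate, and our proof is different. It borrows random conditioning, or pinning, from Montanari (2008) and Raghavendra and Tan (2012).

## 3 Distributed Prediction and Inference

Each machine holds $n$ independent observations from each class. In a *$B$-bit protocol* the machines share public randomness and write on a common blackboard. The board and the randomness determine who writes next and when to stop. At most $B$ bits are written in every run. The output is a function of the transcript $\Pi$, which includes the public randomness. Lower bounds in this model also apply to master–worker protocols.

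We consider three minimax quantities over the parameter class of Section 4.

- $R_{\rm one}(B)$ is the excess of the misclassification probability over $\Phi(-\Delta/2)$ when every machine receives $\boldsymbol Z$ for free before the protocol starts.
- $R_{\rm all}(B)$ is the same excess when the protocol must output a linear rule without seeing $\boldsymbol Z$. Clearly $R_{\rm one}\le R_{\rm all}$.
- $E_\phi(B)$ is the smallest error that can be guaranteed with probability $9/10$ in estimating $\phi$. Here $\phi=\Delta^2$, or $\phi=\beta_j^*$ for a prespecified $j$.

Our protocols share the following ingredients. From two observations of each class, a machine forms a *unit*
$$\boldsymbol U=\tfrac12(\boldsymbol X_1+\boldsymbol X_2-\boldsymbol Y_1-\boldsymbol Y_2)\sim N(\boldsymbol\mu_d,\boldsymbol\Sigma^*),\qquad \boldsymbol W=\tfrac1{\sqrt2}(\boldsymbol X_1-\boldsymbol X_2)\sim N(\mathbf 0,\boldsymbol\Sigma^*).$$
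These two vectors are independent. The machine arranges its units in folds $0,1,2,3$ of size $\lfloor n/8\rfloor$. Let $\lambda=\sqrt{L/n}$, and let $\widehat{\boldsymbol\Sigma}^{(l)}_f$ be the average of $\boldsymbol W\boldsymbol W^\top$ over fold $f$ of machine $l$. The machine computes the CLIME estimator (Cai et al., 2011),
$$\widehat{\boldsymbol\theta}^{(l)}_k=\operatorname{argmin}\|\boldsymbol\theta\|_1\quad\text{subject to}\quad\|\widehat{\boldsymbol\Sigma}^{(l)}_0\boldsymbol\theta-\mathbf e_k\|_\infty\le C\lambda .$$
For a vector $\mathbf b$ and a specified set of units, let
$$y^{(l)}_k(\mathbf b)=\text{the average of }\ \widehat{\boldsymbol\theta}_k^{(l)\top}(\boldsymbol U-\boldsymbol W\boldsymbol W^\top\mathbf b).\tag{3.1}$$
Then $\mathbf b+\mathbf y^{(l)}(\mathbf b)$ is a sample-split version of the debiased estimator of Tian and Gu, centered at $\mathbf b$.

The procedure $\mathrm{Pilot}(M)$ uses fold 1. It starts from $\mathbf b^0=\mathbf 0$ and iterates
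$$\mathbf b^{i+1}=\mathrm{HT}\Big(\mathbf b^i+\frac1M\sum_{l\le M}\mathbf y^{(l)}(\mathbf b^i),\ t_i\Big),\qquad t_i=K^22^{-i},$$
as long as $t_i\ge C\sqrt{L/(Mn)}$. When $M=1$, machine 1 runs it silently and posts only the nonzero entries of the result.

Unless stated otherwise, a posted real number is clipped to $[-d,d]$ and rounded to a multiple of $d^{-K-2}$. This costs $O(L)$ bits and is negligible in all error bounds. A protocol that would exceed its budget stops and outputs zero.

---

**Algorithm 1** Learning the classifier, with parameter $0<\rho\le m/(8L)$

Set $M_0=\lceil\max(\rho,L)\rceil$ and $D=\max\{s,\lceil d\min(1,\rho/L)\rceil\}$.

1. **Pilot.** Compute $\mathbf b$ by $\mathrm{Pilot}(\lceil M_0/L^2\rceil)$.
2. **Nomination.** If $\rho\ge L$, put all indices on a list. Otherwise each machine cuts fold 2 into $J=\lceil\log_2(md^2)\rceil$ equal blocks. Let $r_{lk}$ be the length of the initial run of blocks on which $y_k^{(l)}(\mathbf b)$ keeps the same sign. For $i=J,\dots,1$, the machines in turn add the unlisted indices with $r_{lk}=i$. Stop when the list has $s+D$ entries.
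3. **Elimination.** In stage $r=0,1,\dots$, a new group of $2^rM_0$ machines posts $y^{(l)}_k(\mathbf b)$ from fold 3 for all listed $k$. Each value is randomly rounded, without bias, to an adjacent multiple of $n^{-1/2}$ and written in unary. Keep the $s+\lfloor De^{-2^r}\rfloor$ indices with the largest absolute averages. Stop after the first stage with $De^{-2^r}<1$.
4. **Output.** Another $M_0$ machines measure the remaining indices in the same way. Add these averages to $\mathbf b$ and project onto the Euclidean ball of radius $2K^2$ to obtain $\widehat{\boldsymbol\beta}$. Every machine posts the inner product of $\widehat{\boldsymbol\beta}$ with the mean of its $2n$ observations. With $\widehat c$ the average of these numbers, output $\operatorname{sign}(\widehat{\boldsymbol\beta}^\top\boldsymbol Z-\widehat c)$.

---

Both scalar targets have the form $\phi=\boldsymbol\alpha^\top\boldsymbol\Sigma^*\boldsymbol\beta^*$, with $\boldsymbol\alpha=\boldsymbol\beta^*$ or $\boldsymbol\alpha=\boldsymbol\theta_j^*$. Put $\boldsymbol U'=\boldsymbol U$ in the first case and $\boldsymbol U'=\mathbf e_j$ in the second, so that $\mathbb E\boldsymbol U'=\boldsymbol\Sigma^*\boldsymbol\alpha$. For fixed $\mathbf a,\mathbf b$,
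$$\phi=\mathbb E\big[\boldsymbol U'^\top\mathbf b+\mathbf a^\top(\boldsymbol U-\boldsymbol W\boldsymbol W^\top\mathbf b)\big]+\mathbf g^\top\mathbf h,\qquad \mathbf g=\boldsymbol\Sigma^*(\boldsymbol\alpha-\mathbf a),\quad\mathbf h=\boldsymbol\beta^*-\mathbf b.\tag{3.2}$$
Ordinary debiasing discards $\mathbf g^\top\mathbf h$. Algorithm 2 estimates it.

---

**Algorithm 2** Estimating $\phi$, with parameter $0<\rho\le m$

1. Compute $\mathbf b$ by $\mathrm{Pilot}(M)$ with $M=\lceil\rho\rceil$. Compute $\mathbf a$ in the same way with $\boldsymbol U'$ in place of $\boldsymbol U$. All later steps use fold 3. Set $t(i)=C\max\{\sqrt{L/(in)},\ s\lambda\sqrt{L/(Mn)}\}$, and write $\bar y_k(i)=i^{-1}\sum_{l\le i}y_k^{(l)}(\mathbf b)$.
2. Estimate the expectation in (3.2) by its average $\widehat\phi_0$ over all machines.
3. For each $k$, draw an independent public uniform $u_k\in(0,1)$ and set $m_k=\min\{m,\lfloor\rho/u_k\rfloor\}$. Machines $1,\dots,m_k$ post $y^{(l)}_k(\mathbf b)$.
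4. If $m_k\ge1$ and $|\bar y_k(m_k)|>t(m_k)$, all machines contribute to $\widehat h_k=\bar y_k(m)$ and to the average $\widehat g_k$ of $U'_k-W_k\boldsymbol W^\top\mathbf a$. Accept $k$ if $|\widehat h_k|>3t(m_k)$.
5. With $i_k=\min\{i:|\widehat h_k|>3t(i)\}$, output $\widehat\phi_0+\sum_{k\text{ accepted}}\widehat g_k\widehat h_k/\min(1,\rho/i_k)$.

---

## 4 Main Theory

Fix a constant $K\ge4$. The following assumptions are in force for all results about LDA.

**Assumption 4.1.** *The eigenvalues of $\boldsymbol\Sigma^*$ lie in $[1/K,K]$, the means satisfy $\|\boldsymbol\mu_1\|_2,\|\boldsymbol\mu_2\|_2\le K$, and $\Delta\ge1/K$. The vector $\boldsymbol\beta^*$ and every column of $\boldsymbol\Theta^*$ have at most $s$ nonzero entries.*

**Assumption 4.2.** *We have $d^{1/K}\le m$, $N\le d^K$, $C_0\le s\le d/2$ and $n\ge C_0s^2L^4$, where $C_0$ is sufficiently large in terms of $K$.*

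The eigenvalue and sparsity conditions are those of Tian and Gu (2016). We impose no upper bound on $m$ in terms of $n$. Define
$$\kappa(\rho)=\frac1L\log^2\Big(1+\sqrt{L/\rho}\Big).$$

**Theorem 4.3.** *For every $B\ge1$,*
$$R_{\rm one}(B)\ge c\,\frac sn\,\kappa\Big(\frac{B+ms}d\Big).$$
*If $CmsL\le B\le md/L$, then Algorithm 1 attains this bound up to a constant, and hence*
$$R_{\rm one}(B)\asymp R_{\rm all}(B)\asymp\frac{s}{n\log d}\log^2\Big(1+\sqrt{\frac{d\log d}B}\Big).$$

Since $\kappa(\rho)\asymp1/\rho$ for $\rho\ge L$, and $\kappa(\rho)\ge\eta^2L/4$ for $\rho\le d^{-\eta}$, we obtain the two ends of the tradeoff.

**Corollary 4.4.** *(i) If $s\le cd/L^2$ and $d\to\infty$, then order $md/\log d$ bits are necessary and sufficient to classify one observation with excess risk $O(s\log d/N)$.*

*(ii) If $B+ms\le d^{1-\eta}$ for some $\eta>0$, then $R_{\rm one}(B)\ge c\eta^2s\log d/n$. For fixed $\eta$, this is the rate of a single machine.*

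**Remark 4.5.** The term $ms$ is natural. The hard instances for Theorem 4.3 have $\boldsymbol\Sigma^*=\mathbf I$ and $\boldsymbol\mu=\mathbf 0$. On such instances, averaging the local scores gives excess risk $O(d/N)$ with $O(mL)$ bits. When $ms\ge dL$, this equals the lower bound at $B=ms$. Thus the equivalence of prediction and learning is a consequence of sparsity.

We next turn to the scalar targets. Under Assumption 4.1, estimating $\Delta^2$ is equivalent to estimating the Bayes error.

**Theorem 4.6.** *Let $\phi=\Delta^2$ or $\phi=\beta_j^*$, and put $r(B)=\min\{s,\sqrt{sd/B},\sqrt s\,d/B\}$.*

*(i) For every $B\ge1$, $\ E_\phi(B)\ge c/\sqrt N+c\,r(B+ms)/(nL)$.*

*(ii) If $s(B+ms)\le d^{1-\eta}$ with $\eta>0$, then $E_\phi(B)\ge c_\eta sL/n$, where $c_\eta>0$ depends only on $K$ and $\eta$.*

*(iii) If $n\ge s^3L$ and $B\ge CmsL$, then $E_\phi(B)\le C/\sqrt N+C\min\{sL,\ L^3r(B)\}/n$.*

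**Remark 4.7.** When (ii) and (iii) both apply, the error has exact order $N^{-1/2}+s\log d/n$. Root-$N$ accuracy is then possible if and only if $m\lesssim\sqrt N/(s\log d)$. Beyond this threshold, ignoring logarithms and the additive cost $ms$, root-$N$ accuracy costs
$$d\cdot\min\big\{sm^2/N,\ m\sqrt{s/N}\big\}$$
bits. The cost therefore jumps to $d/s$ at the threshold. It always stays below the cost of one label by a factor of at least $\sqrt{N/s}$.

The communication lower bounds come from the following general inequality.

**Theorem 4.8.** *Let $Q_0,Q_1$ be laws on $\mathbb R$ whose likelihood ratio $\ell=dQ_1/dQ_0$ satisfies $1/\Lambda\le\ell\le\Lambda$ and $\mathbb E_{Q_0}e^{t(\ell-1)}\le e^{\sigma^2t^2/2}$ for all $t$. Let $\omega_1,\dots,\omega_p$ be i.i.d. Bernoulli$(\pi)$, with $0<\pi<1$. Given $\boldsymbol\omega$, let $x_{lk}\sim Q_{\omega_k}$ be independent, and let machine $l$ hold $x_{l1},\dots,x_{lp}$. Then, for an absolute constant $C$, every $B$-bit protocol and every $\mathbf a\in[-1,1]^p$ satisfy*
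$$\operatorname{Var}\big(\mathbb E[\mathbf a^\top\boldsymbol\omega\mid\Pi]\big)\le C\pi\sigma^2\big(B+\Lambda^9m\pi p\big).$$

The two terms correspond to two strategies: resolving individual coordinates, and adding up one linear statistic per machine.

## 5 Conclusions and Future Work

We determined the communication cost of one prediction in sparse LDA up to constants, and showed that it equals the cost of learning the classifier. We also determined the smaller cost of the Bayes error and of one coefficient up to logarithmic factors. It remains open to close those logarithmic gaps and to decide whether Theorem 4.6(iii) needs the condition $n\ge s^3L$.

## A Proof of the Main Theory

We first state four lemmas, which are proved in Appendix B.

**Lemma A.1.** *With high probability, $\mathrm{Pilot}(M)$ returns $\mathbf b$ such that $\mathbf h=\boldsymbol\beta^*-\mathbf b$ is supported on $S$ and $\|\mathbf h\|_\infty\le\tau:=C\sqrt{L/(Mn)}$. The analogous statement holds for $\boldsymbol\alpha-\mathbf a$. The cost is $O(MdL^2)$ bits, or $O(sL)$ bits if $M=1$.*

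*On the same event, conditionally on folds 0 and 1, each summand of (3.1) from fold 2 or 3 has $\psi_1$ norm at most $C$, variance at least $c$, and mean within $Cs\lambda\tau$ of $h_k$.*

**Lemma A.2.** *Algorithm 1 can be run with a budget of $C(\rho d+msL)$ bits, and then*
$$\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2^2+\mathbb E(\widehat c-\widehat{\boldsymbol\beta}^\top\boldsymbol\mu)^2\le Cs\kappa(\rho)/n.$$

**Lemma A.3.** *The rule $\operatorname{sign}(\mathbf b^\top\boldsymbol Z-b_0)$ has excess risk at most $C\{\|\mathbf b-\boldsymbol\beta^*\|_2^2+(b_0-\mathbf b^\top\boldsymbol\mu)^2\}$.*

For the lower bounds, let $p=d-2$, $0<\delta\le\sqrt L$, $\gamma=\delta/(4\sqrt n)$ and $\zeta\in\{0,1\}$. For $\boldsymbol\omega\in\{0,1\}^p$, put $T=\sum_k\omega_k$. Consider the model in which an observation with label $y=\pm1$ is
$$\big(y+G_0,\ \ V,\ \ \gamma\omega_1(y+\zeta V)+G_1,\ \dots,\ \gamma\omega_p(y+\zeta V)+G_p\big),\tag{A.1}$$
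where $V,G_0,\dots,G_p$ are independent standard normals. Note that $s\gamma^2\le1/4$.

**Lemma A.4.** *Model (A.1) has $\boldsymbol\beta^*=2(1,-\zeta\gamma^2T,\gamma\boldsymbol\omega)$ and $\Delta^2=4(1+\gamma^2T)$. It satisfies Assumption 4.1 when $T\le s-2$.*

*For every $B$-bit protocol there are surrogate laws of $\Pi$, indexed by $\boldsymbol\omega$ and each within total variation $2/d$ of the true law, with the following property. If the $\omega_k$ are i.i.d. Bernoulli$(\pi)$ with $\pi p\le s/2$, then for all $\mathbf a\in[-1,1]^p$,*
$$\operatorname{Var}\big(\mathbb E[\mathbf a^\top\boldsymbol\omega\mid\Pi]\big)\le\varepsilon\,\pi p,\qquad\varepsilon:=C\delta^2e^{C\delta\sqrt L}\,\frac{B+ms}d.\tag{A.2}$$

### A.1 Proof of Theorem 4.3

*Proof.* For the upper bound, apply Lemmas A.2 and A.3 with $\rho=cB/d$. Concavity of the logarithm gives $\kappa(cB/d)\le\kappa(B/d)/c$.

For the lower bound, put $\rho=(B+ms)/d$ and $\delta^2=c_0\kappa(\rho)$, with $c_0$ small. Then $\delta^2\le L$. Writing $x=\log(1+\sqrt{L/\rho})$, we have
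$$\varepsilon=Cc_0\,\frac{x^2e^{C\sqrt{c_0}\,x}}{(e^x-1)^2}\le Cc_0,$$
because $x^2e^x\le(e^x-1)^2$. So $\varepsilon$ can be made an arbitrarily small constant.

Take $\zeta=0$, $\pi=s/(2p)$ and $w=\gamma\sqrt s\le1/2$. The classes are $N(\pm\mathbf v,\mathbf I)$ with $\mathbf v=(1,0,\gamma\boldsymbol\omega)$. Let $\widehat\psi\in\{\pm1\}$ be the output. Writing both class densities relative to $N(\mathbf 0,\mathbf I)$, the excess risk for $T\le s-2$ equals
$$e^{-\|\mathbf v\|_2^2/2}\,\mathbb E\big[|\sinh f|\,\mathbb 1(\widehat\psi\ne\operatorname{sign}f)\big]\ge\tfrac12\mathbb E\big[|f|\,\mathbb 1(\widehat\psi\ne\operatorname{sign}f)\big].\tag{A.3}$$
Here $f=\mathbf v^\top\boldsymbol Z$, and now $\boldsymbol Z=(Z_0,Z_0',\mathbf z)\sim N(\mathbf 0,\mathbf I)$ is independent of $\boldsymbol\omega$. Decompose $f=f_0+f_1$, where
$$f_0=Z_0+\gamma\pi\sum_kz_k,\qquad f_1=\gamma\sum_kz_k(\omega_k-\pi).$$

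Fix $\boldsymbol Z$ with $\|\mathbf z\|_2^2\ge p/2$ and $\|\mathbf z\|_4^4\le30p$, and use the surrogate laws of the protocol run with this $\boldsymbol Z$. Then $w^2/8\le\mathbb Ef_1^2\le3w^2$ and $\mathbb Ef_1^4\le42w^4$. Hölder's inequality gives $\mathbb E|f_1|\ge c_1w$ for an absolute $c_1\in(0,1)$.

Apply (A.2) to the coordinates with $|z_k|\le A$. The other coordinates have $\sum z_k^2\le30p/A^2$. Hence
$$\big(\mathbb E\,\mathbb E[f_1\mid\Pi]^2\big)^{1/2}\le w\big(A\sqrt\varepsilon+4/A\big)\le c_1w/4,$$
if we choose $A$ large and then $c_0$ small. If also $|f_0|\le c_1w/8$, then
$$2\,\mathbb E\big[|f|\,\mathbb 1(\widehat\psi\ne\operatorname{sign}f)\big]=\mathbb E|f|-\mathbb E[\widehat\psi f]\ge\mathbb E|f_1|-2|f_0|-\mathbb E\big|\mathbb E[f_1\mid\Pi]\big|\ge c_1w/2 .$$
Returning to the true laws and discarding $T>s-2$ affects an event of probability at most $C/s$. By Cauchy–Schwarz this costs at most $Cw/\sqrt s$, which is negligible since $s\ge C_0$.

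Finally, the two conditions on $\mathbf z$ and $|\gamma\pi\sum_kz_k|\le2$ hold together with probability at least $1/2$. Given such a $\mathbf z$, the condition on $f_0$ has probability at least $cw$. Averaging (A.3) over the prior gives $R_{\rm one}(B)\ge cw^2\ge cs\kappa(\rho)/n$. □

### A.2 Proof of Theorem 4.6

*Proof.* **Lower bounds.** The term $c/\sqrt N$ follows from the two-point method with $\boldsymbol\Sigma^*=\mathbf I$ and $\boldsymbol\mu_1=-\boldsymbol\mu_2\in\{\mathbf e_j,(1+c/\sqrt N)\mathbf e_j\}$.

For the other terms take $\zeta=1$ and, by relabeling, $j=2$. Then $\phi$ is affine in $T$, with slope at least $2\gamma^2$ in absolute value. Let $9\sqrt s\le q\le s/4$, $\pi_0=s/(4p)$ and $\pi_1=\pi_0+q/p$. For any event $H$ determined by $\Pi$, and any $\pi\in[\pi_0,\pi_1]$, the surrogate laws satisfy
$$\Big|\frac{d}{d\pi}\mathbb P_\pi(H)\Big|=\frac{|\operatorname{Cov}_\pi(\mathbb 1_H,\mathbb E[T\mid\Pi])|}{\pi(1-\pi)}\le\sqrt{\frac{p\varepsilon}\pi}\le2p\sqrt{\frac\varepsilon s}.$$
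Thus $|\mathbb P_{\pi_1}(H)-\mathbb P_{\pi_0}(H)|\le2q\sqrt{\varepsilon/s}$.

Under either prior, $|T-\pi p|<q/4$ with probability at least $9/10$, and then $T\le s-2$. An estimate of $\phi$ with error below $\gamma^2q/2$ determines $T$ within $q/4$. It therefore yields a test between the priors with both errors at most $1/5+2/d\le1/4$. Consequently,
$$q^2\varepsilon<s/16\quad\Longrightarrow\quad E_\phi(B)\ge q\delta^2/(32n).$$

Put $\rho=(B+ms)/d$. For (i), take
$$\delta^2=c_0\min(1/L,1/\rho),\qquad q=\max\big\{9\sqrt s,\ \min(s/4,\sqrt{s/\rho})\big\}.$$
Then $\varepsilon\le Cc_0\min(\rho,1)$, so the condition holds for small $c_0$. Moreover $q\delta^2\ge c\,r(B+ms)/L$.

For (ii), take $q=s/4$ and $\delta^2=c_0L$. Then $s\varepsilon\le Cc_0Ld^{C\sqrt{c_0}-\eta}<1$ when $c_0$ is small in terms of $\eta$.

**Upper bound.** Condition on folds 0 and 1 in the event of Lemma A.1. Then $\|\mathbf g\|_2\le K\sqrt s\,\tau$. With probability $0.99$, $\widehat\phi_0$ is within $C/\sqrt N$ of its mean. Since $|\mathbf g^\top\mathbf h|\le Ks\tau^2$, outputting $\widehat\phi_0$ with $M=1$ already gives error $C/\sqrt N+CsL/n$.

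For the remaining bound, run Algorithm 2 with $\rho=\min\{m,cB/(dL^2)\}$. Define $\widehat h_k,\widehat g_k$ for all $k$, whether or not they are posted. By Bernstein's inequality, with high probability
$$|\bar y_k(i)-h_k|\le t(i),\qquad|\widehat g_k-g_k|\le C\sqrt{L/N}\qquad\text{for all }k\le d,\ i\le m.$$
Fix data with these properties, so that only the $u_k$ are random. Only indices in $S$ pass the first test of step 4, which therefore costs $O(msL)$ bits. Also $\mathbb Em_k\le\rho(1+\log m)$. So the total cost is $O(\rho dL^2+msL)\le B$ with probability $0.99$.

Let $\mathcal D=\{k:|\widehat h_k|>3t(m)\}\subseteq S$. An index is accepted exactly when $k\in\mathcal D$ and $m_k\ge i_k$. Indeed, in that case $|\bar y_k(m_k)|\ge|\widehat h_k|-2t(m_k)>t(m_k)$, so the first test is passed. These events are independent and have probabilities $\min(1,\rho/i_k)$. The correction in step 5 thus has mean $\sum_{\mathcal D}\widehat g_k\widehat h_k$.

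For $k\in\mathcal D$ we have $|\widehat h_k|\le3\tau/2$ and $i_k\le1+CL/(n\widehat h_k^2)$. Hence the variance of the correction is at most
$$\sum_{k\in\mathcal D}\widehat g_k^2\,\frac{\widehat h_k^2\,i_k}\rho\le\frac{CL}{n\rho}\,s\tau^2 .$$
Its bias satisfies
$$\Big|\sum_{k\in\mathcal D}\widehat g_k\widehat h_k-\mathbf g^\top\mathbf h\Big|\le4t(m)\|\mathbf g_S\|_1+Cs\tau\sqrt{L/N}\le\frac C{\sqrt N}+Cs^2\lambda\tau^2,$$
where we used $s\tau\sqrt L\le C$. Since $n\ge s^3L$, the last term is at most $C\sqrt s\,\tau^2$. By Chebyshev's inequality, with overall probability at least $9/10$, the error is at most
$$\frac C{\sqrt N}+\frac{CL}n\sqrt{\frac s{\rho\lceil\rho\rceil}}.$$
The second term is at most $C/\sqrt N$ if $\rho=m$. Otherwise it is at most $CL^3\min\{\sqrt{sd/B},\sqrt s\,d/B\}/n$. □

### A.3 Proof of Theorem 4.8

*Proof.* By conditioning on the public randomness, we may assume that the protocol is deterministic. By splitting $\mathbf a$ into its positive and negative parts, we may assume $\mathbf a\in[0,1]^p$.

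**Step 1: pinning.** Independently of everything else, draw $i$ uniformly from $\{0,\dots,\lfloor p/2\rfloor\}$, and then a uniform set $I$ of $i$ coordinates. Let $\mathcal F$ be generated by $I$, $\boldsymbol\omega_I$ and $x_I=(x_{lk})_{l\le m,\,k\in I}$. Put $Y=\sum_{k\notin I}a_k(\omega_k-\pi)$. Every coordinate avoids $I$ with the same probability, which is at least $1/2$. Jensen's inequality therefore gives
$$\operatorname{Var}\big(\mathbb E[\mathbf a^\top\boldsymbol\omega\mid\Pi]\big)\le4\,\mathbb E\,\mathbb E[Y\mid\Pi]^2\le4\,\mathbb E\,\mathbb E[Y\mid\Pi,\mathcal F]^2.\tag{A.4}$$
Below, $\mathbb E_{\mathcal F}$ is expectation given $\mathcal F$, and $j,k$ range over the complement of $I$.

The inputs that produce a given transcript $t$ form a product set. Hence
$$\mathbb P(\Pi=t\mid\boldsymbol\omega,\mathcal F)=F(\boldsymbol\omega)=\prod_lF_l(\boldsymbol\omega),$$
where $F_l$ is the probability that the unpinned entries of machine $l$ are consistent with $t$. We suppress $t$ in the notation. Since $\ell$ is bounded above and below, $F$ is either always zero or always positive, and we discard transcripts of the first kind.

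Let $\nu_l$ be the law of the entries of machine $l$ given $(\boldsymbol\omega,\Pi,\mathcal F)$, and let $\ell_{lj}=\ell(x_{lj})$. Switching $\omega_j$ from 0 to 1 multiplies $F_l$ by $\mathbb E_{\nu_l}\ell_{lj}$. It also replaces $\nu_l$ by the tilted law $\nu_l^j\propto\ell_{lj}\nu_l$.

Let $\Gamma_j$ be the ratio of $F$ at $\omega_j=1$ to $F$ at $\omega_j=0$. It is a function of $(\boldsymbol\omega_{-j},\Pi)$. For any nonnegative function $g$ of $(\boldsymbol\omega_{-j},\Pi)$,
$$\mathbb E_{\mathcal F}[(1-\omega_j)\Gamma_j\,g]=(1-\pi)\,\mathbb E_{\mathcal F}[g\mid\omega_j=1].\tag{A.5}$$

**Step 2: a test function orthogonal to the transcript.** With $o=\pi/(1-\pi)$, define
$$\xi_j=\omega_j\Gamma_j^{-1/2}-o(1-\omega_j)\Gamma_j^{1/2}.$$
The posterior odds of $\omega_j=1$ given $(\boldsymbol\omega_{-j},\Pi,\mathcal F)$ are $o\Gamma_j$. So $\xi_j$ has conditional mean zero given these variables.

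Let $H_j$ be the squared Hellinger distance $1-\sum_t\sqrt{P(t)P'(t)}$ between the transcript laws at $\omega_j=0$ and $\omega_j=1$, averaged over $\boldsymbol\omega_{-j}$ given $\mathcal F$. Direct computation gives
$$\mathbb E_{\mathcal F}[\xi_j\omega_j]=\pi(1-H_j),\qquad\mathbb E_{\mathcal F}\,\xi_j^2=\pi+(1-\pi)o^2=o.$$
Expand the inequality
$$\mathbb E_{\mathcal F}\Big(Y-\mathbb E[Y\mid\Pi,\mathcal F]-(1-\pi)\sum_ja_j\xi_j\Big)^2\ge0$$
and use $\mathbb E_{\mathcal F}Y^2=\pi(1-\pi)\sum_ja_j^2$. The leading terms cancel, leaving
$$\mathbb E_{\mathcal F}\,\mathbb E[Y\mid\Pi,\mathcal F]^2\le2\pi(1-\pi)\sum_jH_j+(1-\pi)^2\sum_{j\ne k}a_ja_k\,\mathbb E_{\mathcal F}[\xi_j\xi_k].\tag{A.6}$$

**Step 3: the diagonal terms.** Given $(\boldsymbol\omega_{-j},\mathcal F)$, the other unpinned entries act as private randomness. Theorem C.1 and $(\sqrt x-1)^2\le(x-1)^2$ give
$$(1-\pi)H_j\le C\sum_l\mathbb E_{\mathcal F}\big[(1-\omega_j)(\mathbb E_{\nu_l}\ell_{lj}-1)^2\big].$$
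Before conditioning on $\Pi$, the vector $(\ell_{lj}-1)_{j:\,\omega_j=0}$ has independent sub-Gaussian coordinates. The law $\nu_l$ conditions it on an event of probability $F_l$. By Jensen's inequality, its mean $\mathbf u$ under $\nu_l$ satisfies
$$\mathbf z^\top\mathbf u\le\log(1/F_l)+\sigma^2\|\mathbf z\|_2^2/2\qquad\text{for all }\mathbf z.$$
Hence $\|\mathbf u\|_2^2\le2\sigma^2\log(1/F_l)$. There are at most $2^B$ transcripts, so
$$(1-\pi)\sum_jH_j\le C\sigma^2\,\mathbb E_{\mathcal F}\log(1/F)\le C\sigma^2B.\tag{A.7}$$

**Step 4: the cross terms.** Fix $j\ne k$, and write $F^{00},F^{10},F^{01},F^{11}$ for the values of $F$ at the four settings of $(\omega_j,\omega_k)$. Summing over these settings gives
$$\mathbb E_{\mathcal F}[\xi_j\xi_k]=2\pi^2\,\mathbb E_{\mathcal F}\sum_t\Big(\sqrt{F^{10}F^{01}}-\sqrt{F^{00}F^{11}}\Big).$$
When $\omega_j=\omega_k=0$, put
$$r_{ljk}=\frac{F_l^{00}F_l^{11}}{F_l^{10}F_l^{01}}=\frac{\mathbb E_{\nu_l}[\ell_{lj}\ell_{lk}]}{\mathbb E_{\nu_l}\ell_{lj}\,\mathbb E_{\nu_l}\ell_{lk}}\le\Lambda^2 .$$
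Let $\sum'$ run over ordered pairs $j\ne k$ with $\omega_j=\omega_k=0$. The last term of (A.6) equals
$$2\pi^2\,\mathbb E_{\mathcal F}\sum{}'a_ja_k\sqrt{\Gamma_j\Gamma_k}\Big(1-\prod_l\sqrt{r_{ljk}}\Big).$$
Use $1-\sqrt x\le\frac12\log(1/x)$ and $\log(1/r)\le1/r-1=(1-r)+r(1/r-1)^2$. The term is then at most $\pi^2\sum_l\mathbb E_{\mathcal F}(A_l+A_l')$, where
$$A_l=\sum{}'a_ja_k\sqrt{\Gamma_j\Gamma_k}\,(1-r_{ljk}),\qquad A_l'=\sum{}'\,\Gamma_j\,r_{ljk}(1/r_{ljk}-1)^2 .$$
For $A_l'$ we also used $2\sqrt{\Gamma_j\Gamma_k}\le\Gamma_j+\Gamma_k$ and symmetry in $j,k$.

*Bound on $A_l$.* The numbers $r_{ljk}-1$ are the off-diagonal entries of the covariance matrix of $(\ell_{lj}/\mathbb E_{\nu_l}\ell_{lj})_{j:\,\omega_j=0}$ under $\nu_l$. This matrix is positive semidefinite, and $\nu_l\le\Lambda^2\nu_l^j$. Therefore
$$A_l\le\sum_j(1-\omega_j)\Gamma_j\frac{\operatorname{Var}_{\nu_l}\ell_{lj}}{(\mathbb E_{\nu_l}\ell_{lj})^2}\le\Lambda^4\sum_j(1-\omega_j)\Gamma_j\,\mathbb E_{\nu_l^j}(\ell_{lj}-1)^2 .$$
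By (A.5), $\mathbb E_{\mathcal F}A_l\le\Lambda^4p\,\mathbb E_{Q_1}(\ell-1)^2\le\Lambda^5\sigma^2p$.

*Bound on $A_l'$.* This is where pinning is used. Taking $F_l^{10}$ as the base point gives
$$\frac1{r_{ljk}}-1=\frac{\operatorname{Cov}_{\nu_l^j}(1/\ell_{lj},\,\ell_{lk})}{\mathbb E_{\nu_l^j}(1/\ell_{lj})\;\mathbb E_{\nu_l^j}\ell_{lk}} .$$
By (A.5), after averaging over $\mathcal F$,
$$\mathbb EA_l'\le\Lambda^6\sum_{j=1}^p\mathbb E\Big[\mathbb 1(j\notin I)\sum_{k\notin I\cup\{j\}}\operatorname{Cov}\big(1/\ell_{lj},\ell_{lk}\mid\boldsymbol\omega,\Pi,\mathcal F\big)^2\ \Big|\ \omega_j=1\Big].\tag{A.8}$$
Fix $l,j$ and work under $\mathbb P(\cdot\mid\omega_j=1)$. For a deterministic set $I\not\ni j$, let $V(I)=\mathbb E\operatorname{Var}(1/\ell_{lj}\mid\boldsymbol\omega,\Pi,x_I)$. The variable $\ell_{lk}$ is a function of $x_{\{k\}}$ bounded by $\Lambda$. So Cauchy–Schwarz and the law of total variance give
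$$\mathbb E\operatorname{Cov}(1/\ell_{lj},\ell_{lk}\mid\boldsymbol\omega,\Pi,x_I)^2\le\Lambda^2\big(V(I)-V(I\cup\{k\})\big).$$
Let $v_i$ be the average of $V(I)$ over sets of size $i$ avoiding $j$. This sequence is nonnegative and nonincreasing. Each size has probability at most $2/p$, and there are at most $p$ values of $k$. Hence the $j$-th expectation in (A.8) is at most $2\Lambda^2\sum_i(v_i-v_{i+1})\le2\Lambda^2v_0$. Moreover,
$$v_0\le\operatorname{Var}_{Q_1}(1/\ell)=\mathbb E_{Q_0}\big[(\ell-1)^2/\ell\big]\le\Lambda\sigma^2 .$$
Thus $\mathbb EA_l'\le2\Lambda^9\sigma^2p$.

The expected cross term in (A.6) is therefore at most $3\Lambda^9\pi^2\sigma^2mp$. Together with (A.4) and (A.7), this completes the proof. □

## B Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

*Proof.* We omit the machine index. All events below hold simultaneously for all machines by a union bound.

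By Bernstein's inequality, with high probability every $\boldsymbol\theta_k^*$ is feasible for CLIME and all entries of $\widehat{\boldsymbol\Sigma}_0-\boldsymbol\Sigma^*$ are at most $C\lambda$ in magnitude. For $\mathbf u=\widehat{\boldsymbol\theta}_k-\boldsymbol\theta_k^*$, optimality gives $\|\mathbf u\|_1\le2\sqrt s\|\mathbf u\|_2$. Feasibility gives $\|\boldsymbol\Sigma^*\mathbf u\|_\infty\le C\lambda(1+\|\mathbf u\|_1)$. Thus
$$\|\mathbf u\|_1^2/(4sK)\le\mathbf u^\top\boldsymbol\Sigma^*\mathbf u\le C\lambda\|\mathbf u\|_1(1+\|\mathbf u\|_1).$$
Since $s\lambda$ is small, $\|\mathbf u\|_1\le1$. Consequently
$$\|\widehat{\boldsymbol\theta}_k\|_2\le C,\qquad\|\boldsymbol\Sigma^*\widehat{\boldsymbol\theta}_k-\mathbf e_k\|_\infty\le C\lambda.\tag{B.1}$$

On fold 1,
$$b_k+y_k(\mathbf b)-\beta_k^*=y_k(\boldsymbol\beta^*)+(\widehat{\boldsymbol\Sigma}_1\widehat{\boldsymbol\theta}_k-\mathbf e_k)^\top(\boldsymbol\beta^*-\mathbf b).$$
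Given fold 0, with high probability the average of $y_k(\boldsymbol\beta^*)$ over $M$ machines is at most $C\sqrt{L/(Mn)}$ in magnitude, and $\|\widehat{\boldsymbol\Sigma}_1\widehat{\boldsymbol\theta}_k-\mathbf e_k\|_\infty\le C\lambda$.

Suppose that $\mathbf b^i$ is supported on $S$ and $\|\mathbf b^i-\boldsymbol\beta^*\|_\infty\le4t_i$, as is true for $i=0$. The error before thresholding is then at most $C\sqrt{L/(Mn)}+Cs\lambda t_i\le t_i$. So $\mathbf b^{i+1}$ is supported on $S$ and has error at most $2t_i=4t_{i+1}$. There are $O(L)$ iterations, each posting $Md$ numbers. The argument for $\mathbf a$ is identical.

Finally, a summand from another fold has mean $\widehat{\boldsymbol\theta}_k^\top\boldsymbol\Sigma^*\mathbf h$ and variance at least $\widehat{\boldsymbol\theta}_k^\top\boldsymbol\Sigma^*\widehat{\boldsymbol\theta}_k$. The remaining claims follow from (B.1) and $\|\mathbf b\|_2\le C$. □

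### B.2 Proof of Lemma A.2

*Proof.* Condition on folds 0 and 1 in the event of Lemma A.1, and put $t=(M_0n)^{-1/2}$. Then $\tau\le C\min\{\lambda,L^{3/2}t\}$. By Assumption 4.2, the bias $Cs\lambda\tau$ is at most $t$. The last stage has $2^r\le2L$, so the groups in steps 3 and 4 need at most $4LM_0\le m$ machines.

We first ignore the budget. Fix $k\in S$ and put $u=|h_k|/t$. We claim that
$$\mathbb P(k\text{ is not on the final list})\le Ce^{-cu}\qquad\text{if }u\ge C\log(2d/D).\tag{B.2}$$

**Nomination.** Here $M_0=\lceil L\rceil$ and $u\le CL$. Each block has order $n/L$ units, so the Berry–Esseen theorem approximates its sign probabilities within $1/L$.

For $k'\notin S$, each sign has probability at most $1/2+C/L$. Hence $\mathbb P(r_{lk'}\ge i)\le C2^{-i}$ for $i\le J$. For the index $k$, the sign of $h_k$ has probability at least $\Phi(cu/L)-1/L\ge\frac12e^{c'u/L}$. Since $\log_2m\ge L/K$, there is a constant $c_1$ with $c_1u\le L$ such that
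$$\mathbb P(r_{lk}\ge i)\ge2^{-i}e^{3c_1u}\qquad\text{for }\log_2m\le i\le J.$$

Take $i=\lceil\log_2(mde^{c_1u}/D)\rceil$, which lies in this range. If $k$ is not listed, then either no machine has $r_{lk}\ge i$, or at least $D$ indices outside $S$ have a run of length at least $i$. By independence across machines, the first event has probability at most $\exp(-De^{2c_1u}/(2d))\le e^{-c_1u}$. By Markov's inequality, the second has probability at most $Cmd2^{-i}/D\le Ce^{-c_1u}$.

**Elimination.** The current list has at most $2D$ entries and is independent of fold 3 on the current group of machines. By Bernstein's inequality, the stage-$r$ average for an index $k'$ differs from $h_{k'}$ by at least $ut/2$ with probability at most $2e^{-c2^ru}$.

If $k$ is dropped, then either its own average deviates by that much, or the averages of more than $De^{-2^r}$ listed indices outside $S$ do. This has probability at most $(2+4e^{2^r})e^{-c2^ru}$. Summing over $r$ proves (B.2).

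**Error.** At most $s$ indices survive, and each is measured with mean squared error at most $Ct^2$. By (B.2),
$$\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2^2\le Cst^2\log^2(2d/D)\le Cs\kappa(\rho)/n .$$
The overall sample means are independent of all units, which are Gaussian contrasts. Hence $\mathbb E(\widehat c-\widehat{\boldsymbol\beta}^\top\boldsymbol\mu)^2\le C/N\le Cs\kappa(\rho)/n$.

**Cost.** The pilot costs $O(\rho d+sL)$ bits. Nomination, when used, costs $O(mL+DL)$ bits.

The length of a unary value has $\psi_1$ norm $O(1)$ outside $S$ and $O(\sqrt L)$ on $S$. So the length of a message in stage $r$ has $\psi_1$ norm $O(s\sqrt L+De^{-2^{r-1}})$. Each group has at least $L$ independent machines. By Bernstein's inequality, with high probability the total length in a stage is at most a constant times $2^rM_0$ times this norm. The same argument applies to the last group.

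Summing over the groups gives $O(ms\sqrt L+M_0D)=O(msL+\rho d)$ bits. The intercept costs $O(mL)$ bits. The exceptional events, including an overrun of the budget, add only $O(1/N)$ to the risk. □

### B.3 Proof of Lemma A.3

*Proof.* Let $e^2$ be the quantity in braces. We may assume that $e$ is small. Put $f=\boldsymbol\beta^{*\top}(\boldsymbol Z-\boldsymbol\mu)$ and $g=\mathbf b^\top\boldsymbol Z-b_0-f$. The excess risk is at most $\mathbb E[|\tanh(f/2)|\,\mathbb 1(|f|\le|g|)]$.

Within either class, $(f,g)$ is Gaussian with $\operatorname{Var}f=\Delta^2\ge c$, $\mathbb Ef^2\le C$ and $\mathbb Eg^2\le Ce^2$. So $g=af+g'$, where $|a|\le1/2$, $g'$ is independent of $f$, and $\mathbb Eg'^2\le Ce^2$. The event $|f|\le|g|$ implies $|f|\le2|g'|$. Since $f$ has a bounded density, $\mathbb E[|f|\,\mathbb 1(|f|\le2|g'|)]\le C\,\mathbb Eg'^2\le Ce^2$. □

### B.4 Proof of Lemma A.4

*Proof.* The class means are $\pm(1,0,\gamma\boldsymbol\omega)$. The covariance is $\mathbf A\mathbf A^\top$ with $\mathbf A=\mathbf I+\zeta\gamma(0,0,\boldsymbol\omega)\mathbf e_2^\top$. If $T\le s$, the singular values of $\mathbf A$ lie in $[1/2,3/2]$. The precision matrix differs from $\mathbf I$ only in its second row and column, which equal $(0,1+\zeta\gamma^2T,-\zeta\gamma\boldsymbol\omega)$. This proves the first part.

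Suppose machine $l$ holds independent $x_{lk}\sim N(\delta\omega_k,1)$. It can simulate its sample as follows. It generates the first two coordinates itself and forms $\mathbf u=(y_i+\zeta V_i)_{i\le2n}$. Except with probability $e^{-n/2}$, we have $\|\mathbf u\|_2\le4\sqrt n$. It then takes the data column corresponding to $\omega_k$ to be
$$\frac{x_{lk}\,\mathbf u}{4\sqrt n}+N\Big(\mathbf 0,\ \mathbf I-\frac{\mathbf u\mathbf u^\top}{16n}\Big)\ \sim\ N(\gamma\omega_k\mathbf u,\mathbf I).$$

Define the surrogate laws by running this simulation with $x_{lk}\sim Q_{\omega_k}$, where $Q_i$ is $N(i\delta,1)$ conditioned on $|x-\delta/2|\le C\sqrt L$. The total variation error is at most $mp\,d^{-K-2}+me^{-n/2}\le2/d$.

The two normalizing constants agree by symmetry. So $\ell(x)=e^{\delta(x-\delta/2)}$, and we may take $\Lambda=e^{C\delta\sqrt L}$. Under $Q_0$, the variable $\ell-1$ is centered and bounded in magnitude by $\Lambda\delta|x-\delta/2|$. It is therefore sub-Gaussian with $\sigma\le C\Lambda\delta(1+\delta)\le C\Lambda^2\delta$. Theorem 4.8 now gives (A.2). □

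## C Auxiliary Theorems

**Theorem C.1** (Jayram, 2009; Lemma 2 in Braverman et al., 2016). *Consider a randomized protocol in which the machines receive independent inputs, with law $Q_1$ for the machines in a set $A$ and law $Q_0$ for the others. Let $P_A$ be the law of the transcript, and let $\mathrm h^2$ denote squared Hellinger distance. Then, for an absolute constant $C$,*
$$\mathrm h^2(P_\emptyset,P_{\{1,\dots,m\}})\le C\sum_{l=1}^m\mathrm h^2(P_\emptyset,P_{\{l\}}).$$

**Theorem C.2** (Bernstein's inequality; Proposition 5.16 in Vershynin, 2010). *If $X_1,\dots,X_q$ are independent and centered, with $\psi_1$ norms at most $a$, then their average satisfies $\mathbb P(|\bar X|\ge ax)\le2e^{-cq\min(x^2,x)}$ for all $x>0$, where $c$ is an absolute constant.*
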